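\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp operator norm bounds for Gaussian Wishart matrices\\ with stationary or independent rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

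\begin{document}
\maketitle

\begin{abstract}
Let $\X$ be an $n\times d$ centered Gaussian matrix whose rows are either consecutive terms of a stationary sequence or independent. The correlation is otherwise arbitrary: it need not be separable, it need not decay, and the spectral measure may be singular. We determine all moments of the operator norm of $\X\X^T-\E[\X\X^T]$ up to universal constants. We do the same for the mean square norm of $\X$, and for the expected norm of the Gaussian matrix with the same covariance as $\X\X^T$. This covers every stationary Gaussian field on $\Z^2$ and extends the theorem of Lata\l a, van Handel and Youssef on independent entries. For the other Gram matrix $\X^T\X$ we prove dimension-free upper and lower bounds. These need not match, but they give a necessary and sufficient condition for consistency, in relative operator norm, of the sample covariance of a stationary Gaussian sequence in high dimension.
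\end{abstract}

\section{Introduction and main result}

Let $\X=(X_{ij})$ be a nonzero $n\times d$ matrix with centered, jointly Gaussian entries, and let $X_1,\dots,X_n\in\R^d$ be its rows. We study the centered Wishart matrix
\[
\W=\X\X^T-\E[\X\X^T],
\]
together with the centered Gaussian symmetric matrix $\G$ whose entries have the same covariance as those of $\W$. We work under either of two assumptions. Each comes with positive semidefinite $d\times d$ matrices $\Sigma_1,\dots,\Sigma_n$.

\begin{itemize}
\item[(S)] \emph{Stationary rows.} The rows are taken from a stationary Gaussian sequence $(X_j)_{j\in\Z}$ in $\R^d$. Let $F$ be its spectral measure folded onto $[0,\pi]$. This is the measure with real positive semidefinite values such that
\[
\tfrac12\E\big[X_jX_0^T+X_0X_j^T\big]=\int_{[0,\pi]}\cos(j\theta)\,F(d\theta).
\]
Let $I_a=[(a-1)\pi/n,a\pi/n)$, with $I_n$ closed on the right, and put $\Sigma_a=nF(I_a)$.
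\item[(I)] \emph{Independent rows.} The rows are independent, and $\Sigma_a=\E[X_aX_a^T]$.
\end{itemize}

In both cases $\Sigma:=\sum_a\Sigma_a$ equals $\E[\X^T\X]$. Set
\begin{equation}\label{param}
v_a=\|\Sigma_a\|_\op,\qquad w_a=\|\Sigma_a\|_\HS,\qquad t_a=\tr\Sigma_a,\qquad \sigma^2=\max_a\tr(\Sigma\Sigma_a),
\end{equation}
and write $v,w,t$ for the maxima of $v_a,w_a,t_a$. If $(v_k^*)$ and $(w_k^*)$ denote the nonincreasing rearrangements, let
\[
v_{\log}=\max_{k\le n}v_k^*\log(ek),\qquad w_{\log}=\max_{k\le n}w_k^*\sqrt{\log(ek)}.
\]
Throughout, $c$ and $C$ are positive universal constants, and $A\asymp B$ means $cB\le A\le CB$.

\begin{theorem}\label{main}
Assume {\rm(S)} or {\rm(I)}. Then for all $n,d\ge1$ and $p\ge1$,
\begin{equation}\label{mainW}
\big(\E\|\W\|_\op^p\big)^{1/p}\asymp \sigma+w_{\log}+\|\Sigma\|_\op+v_{\log}+\sqrt p\,w+p\,v.
\end{equation}
Moreover,
\begin{equation}\label{mainG}
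\E\|\G\|_\op\asymp\sigma+w_{\log},\qquad\text{so that}\qquad
\E\|\W\|_\op\asymp\E\|\G\|_\op+\|\Sigma\|_\op+v_{\log}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem1}
\begin{itemize}
\item[(1)] Let $(X_{ij})_{i,j\in\Z}$ be any centered stationary Gaussian field, with spectral measure $\mu$ on $(-\pi,\pi]^2$. Then both $\X$ and $\X^T$ satisfy (S). The matrix $\Sigma_a$ is Toeplitz, with entries $n\int_{|\theta|\in I_a}\cos((j-j')\varphi)\,\mu(d\theta,d\varphi)$. Cut $[0,\pi]$ into $d$ equal intervals $I_b'$, and put
\[
\beta_{ab}=nd\,\mu\{(\theta,\varphi):|\theta|\in I_a,\ |\varphi|\in I'_b\}.
\]
By \eqref{toeplitz} below,
\[
t_a=\sum_b\beta_{ab},\quad v_a\asymp\max_b\beta_{ab},\quad w_a^2\asymp\sum_b\beta_{ab}^2,\quad\|\Sigma\|_\op\asymp\max_b\sum_a\beta_{ab}.
\]

\item[(2)] Suppose that $\E[X_{ij}X_{i'j'}]=r(i-i')s(j-j')$ with $r(0)=s(0)=1$. Let $R$ and $S$ be the Toeplitz matrices of $r$ and $s$, of sizes $n$ and $d$. Then $\Sigma_a=f_aS$ with $\sum_af_a=n$ and $\max_af_a\asymp\|R\|_\op$. Since $f_k^*\le n/k$, both logarithmic terms are absorbed, and
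\[
\E\|\W\|_\op\asymp\sqrt{n\|R\|_\op}\,\|S\|_\HS+n\|S\|_\op.
\]

\item[(3)] Without separability the logarithmic terms can dominate. Take $X_{ij}=\xi_{i+j}$, with $(\xi_k)$ standard white noise and $n\le d$. Then $\Sigma=n\,\mathrm{Id}$, $\sigma^2=nd$, $v_a\asymp n$ and $w_a^2\asymp nd$ for every $a$. Hence $\E\|\W\|_\op\asymp\sqrt{nd\log(en)}+n\log(en)$, although every row and every column is white noise.
\end{itemize}
\end{remark}

The separable model of Remark \ref{rem1}(2) is the model of \emph{overall correlation} of Nourdin and Zheng \cite{NZ} and Nourdin and Pu \cite{NPu}. The latter paper is our starting point. It bounds the Wasserstein distance between $d^{-1/2}\W$ and $d^{-1/2}\G$ by $O(\sqrt{n^3/d})$, provided $s\in\ell^{4/3}(\Z)$ and $\|r\|_{\ell^1(\Z)}<\sqrt6/2$. Theorem \ref{main} compares norms rather than laws. In exchange, it holds for every stationary correlation and all dimensions, and it says exactly when the fluctuations of $\W$ have the size predicted by $\G$.

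The closest earlier result is the theorem of Lata\l a, van Handel and Youssef \cite{LvHY}, which builds on \cite{BvH} and determines $\E\|\X\|_\op$ when all the entries are independent. In that same setting, upper bounds for $\E\|\W\|_\op$ were obtained by Cai, Han and Zhang \cite{CHZ} and by Oliveira Santos \cite{OS}. They contain logarithms of the dimension and are sharp for classes of variance profiles. To our knowledge, a two-sided bound valid for every profile is new even there. Koltchinskii and Lounici \cite{KL} determined the error of the sample covariance of i.i.d.\ Gaussian vectors, and Meckes \cite{Me} found the order of the norm of a random Toeplitz matrix. The inequalities of Bandeira, Boedihardjo and van Handel \cite{BBvH} apply to all Gaussian matrices and have sharp leading terms, but their remainders lose powers of $\log(n+d)$.

In Section \ref{sec4} we treat $\X$ itself and the Gram matrix $\X^T\X$. Under (S) or (I), Theorem \ref{second} gives
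\[
\E\|\X\|_\op^2\asymp\|\Sigma\|_\op+t+v_{\log}.
\]
This contains the formula of \cite{LvHY} for rectangular matrices, whereas the general upper bound of \cite{BBvH} has $v\log^3(n+d)$ in place of $v_{\log}$. The same theorem shows that $\|\X^T\X-\Sigma\|_\op/\|\Sigma\|_\op\to0$ in probability if and only if $(t+v_{\log})/\|\Sigma\|_\op\to0$. For comparison, Rudelson's inequality \cite{Ru} for general independent vectors carries a multiplicative logarithm, and bounds for dependent data such as \cite{HL} rely on the decay of the dependence.

The upper bounds have three ingredients. First, a Taylor expansion in frequency writes $\X$ as a summable series of matrices with independent rows, a device familiar from nonharmonic Fourier analysis. Second, we let these matrices act on polynomials of bounded degree and split them into creation and annihilation parts. This splitting is classical, and our use of it is the Gaussian counterpart of the argument of Haagerup and Pisier \cite{HP} for free semicircular variables. Third, we remove the frequency bands one at a time and use a different moment for each band (Lemma \ref{deletion}). This step eliminates the dimension, and it replaces the block decomposition of \cite{LvHY}.

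\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $(e_a)$ for the canonical basis, and $\preceq$ for the semidefinite order. For a random matrix or scalar $M$ we put $\|M\|_p=(\E\|M\|_\op^p)^{1/p}$. If the entries of $M$ belong to the second Wiener chaos, then hypercontractivity \cite[Section 3.2]{LT} gives
\begin{equation}\label{hyper}
\|M\|_2\le C\|M\|_1.
\end{equation}
If $Z$ is a centered Gaussian matrix and $Z'$ is an independent copy, then
\begin{equation}\label{decouple}
\|ZZ^T-\E[ZZ^T]\|_p\le\|ZZ^T-Z'Z'^T\|_p\le2\|ZZ'^T\|_p.
\end{equation}
The first step is Jensen's inequality. For the second, write $ZZ^T-Z'Z'^T=Z_1Z_2^T+Z_2Z_1^T$, where $Z_{1,2}=(Z\pm Z')/\sqrt2$ are independent copies of $Z$.

If $\xi$ is a centered Gaussian vector with covariance $S$ and $Q=|\xi|^2-\tr S$, then by \cite{La},
\begin{equation}\label{scalar}
\|Q\|_p\asymp\sqrt p\,\|S\|_\HS+p\|S\|_\op\qquad(p\ge1).
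\end{equation}
The Paley--Zygmund inequality then gives $\P(|Q|\ge\frac12\|Q\|_p)\ge e^{-C_1p}$ with $C_1$ universal. For $j$ independent variables $Q_a$ of this form, the choice $p=\max(1,C_1^{-1}\log j)$ yields
\begin{equation}\label{maxima}
\E\max_a|Q_a|\ge c\min_a\Big(\sqrt{\log(ej)}\,\|S_a\|_\HS+\log(ej)\,\|S_a\|_\op\Big).
\end{equation}

We next recall some finite-dimensional Malliavin calculus \cite[Chapter 2]{NP}. Let $\gamma=(\gamma_i)$ be a standard Gaussian vector. For a vector-valued polynomial $h$ in $\gamma$, put $\|h\|^2=\E|h|^2$; for matrix-valued polynomials we use the Hilbert--Schmidt norm in this definition. The divergence $\delta(u)=\sum_i(\gamma_iu_i-\partial_iu_i)$ satisfies
\[
\|\delta(u)\|^2=\|u\|^2+\sum_{i,j}\E[\partial_ju_i\,\partial_iu_j].
\]
If $h$ has degree at most $q$ and $u$ has degree at most $q-1$, the Hermite expansion gives
\begin{equation}\label{degree}
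\sum_i\|\partial_ih\|^2\le q\|h\|^2,\qquad\|\delta(u)\|^2\le q\|u\|^2.
\end{equation}

A Gaussian matrix $Z=\sum_i\gamma_iM_i$ acts on vector-valued polynomials as $Z=Z^++Z^-$, where
\[
Z^+h=\sum_iM_i(\gamma_ih-\partial_ih),\qquad Z^-h=\sum_iM_i\partial_ih.
\]
Both parts are linear in $Z$, and the adjoint of $Z^+$ is $(Z^T)^-$. Each coordinate of $Z^+h$ is a divergence, so
\begin{equation}\label{isometry}
\|Z^+h\|^2=\E\big\langle h,\E[Z^TZ]h\big\rangle+\sum_{i,j}\E\langle M_i\partial_jh,M_j\partial_ih\rangle.
\end{equation}
For an operator $A$ on polynomials, let
\[
\|A\|_{(q)}=\sup\{\|Ah\|:\deg h\le q,\ \|h\|\le1\}.
\]
If the adjoint $A^*$ does not increase degrees, then $\|A^*h\|^2=\E\langle h,AA^*h\rangle$ shows that
\begin{equation}\label{adjoint}
\|A^*\|_{(q)}\le\|A\|_{(q)}.
\end{equation}

Finally, we describe the structure shared by (S) and (I). Let $g_1,\dots,g_n$ be independent finite-dimensional standard Gaussian vectors, and let $(\Sigma_a)$ be any family of positive semidefinite matrices of one size. We call $Z$ \emph{$K$-admissible} for this family if it is a finite or countable sum
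\[
Z=\sum_lU_lY_l,\qquad\sum_l\|U_l\|_\op\le K,
\]
where the $U_l$ are deterministic $n\times n$ matrices, and the $a$th row of $Y_l$ is $Y_{l,a}=S_{l,a}g_a$ with $S_{l,a}S_{l,a}^T\preceq\Sigma_a$. Then $Z$ is the sum of the independent \emph{components} $Z^{(a)}=\sum_lU_le_aY_{l,a}^T$. With the notation \eqref{param} for the given family, the triangle inequality in $L^2$ applied to $Zu$ and $Z^Tx$ gives
\begin{equation}\label{means}
\|\E[Z^TZ]\|_\op\le K^2\|\Sigma\|_\op,\qquad\|\E[ZZ^T]\|_\op\le K^2t.
\end{equation}

\begin{lemma}\label{bands}
Under {\rm(S)} or {\rm(I)}, the matrix $\X$ is $K$-admissible for $(\Sigma_a)$ with $K=66$. Moreover, there is an orthonormal basis $(\phi_a)$ of $\R^n$ such that
\begin{equation}\label{bandprop}
\E[\X^{(a)T}\X^{(a)}]=\Sigma_a,\qquad\Cov(\X^T\phi_a)\succeq\Cov(\X^{(a)T}\phi_a)\succeq\tfrac15\Sigma_a.
\end{equation}
\end{lemma}

\begin{proof}
Under (I), take a single term with $U=\mathrm{Id}$, and $\phi_a=e_a$.

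Under (S), write $X_j=\int e^{\ii j\theta}\,\zeta(d\theta)$ for the spectral representation on the circle. If $h$ is bounded and $h(-\theta)=\overline{h(\theta)}$, then $\int h\,d\zeta$ is a real Gaussian vector with covariance $\int_{[0,\pi]}|h|^2\,dF$. Such integrals over different bands $\{|\theta|\in I_a\}$ are independent. On the $a$th band write $|\theta|=\tau_a+\pi y/n$, with $\tau_a=(a-1)\pi/n$ and $y\in[0,1]$. Taylor's formula gives
\[
e^{\ii j\theta}=\sum_{l\ge0}\frac{(\pi j/n)^l}{l!}\,y^l\Big[\cos\big(j\tau_a+\tfrac{l\pi}2\big)+\ii\sgn(\sin\theta)\sin\big(j\tau_a+\tfrac{l\pi}2\big)\Big].
\]
For each $l$ we obtain two terms of an admissible representation. The $a$th rows of their random factors are
\[
\sqrt n\int_{|\theta|\in I_a}y^l\,d\zeta\qquad\text{and}\qquad\sqrt n\int_{|\theta|\in I_a}\ii\sgn(\sin\theta)\,y^l\,d\zeta,
\]
and both have covariance at most $nF(I_a)$. The matrix $(e^{\ii j\tau_a})_{j,a}$ is a submatrix of the Fourier matrix of order $2n$, so its norm is at most $\sqrt{2n}$. Each of the two deterministic factors therefore has norm at most $\sqrt2\,\pi^l/l!$, and the total is $2\sqrt2\,e^\pi<66$.

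The component $\X^{(a)}$ has rows $\int_{|\theta|\in I_a}e^{\ii j\theta}d\zeta$, which gives the identity in \eqref{bandprop}. Replacing each $Y_{l,a}$ by its conditional expectation given $\X^{(a)}$ preserves the representation and decreases the covariances. Hence $g_a$ can be taken finite-dimensional.

Let $(\phi_a)$ be the discrete cosine basis: $\phi_1(j)=n^{-1/2}$, and $\phi_a(j)=\sqrt{2/n}\cos((j-\frac12)\tau_a)$ for $a\ge2$. For $\theta=\tau_a+\omega$ with $0<\omega\le\pi/n$, summing two geometric series gives
\[
\Big|\sum_{j=1}^n\cos\big((j-\tfrac12)\tau_a\big)e^{\ii j\theta}\Big|=\frac{\sin(n\omega/2)}{2\sin(\omega/2)}+\frac{\sin(n\omega/2)}{2\sin(\tau_a+\omega/2)}.
\]
The first term is at least $n/\pi$. The second is positive, and it equals the first when $a=1$. By continuity, $|\sum_j\phi_a(j)e^{\ii j\theta}|^2\ge2n/\pi^2\ge n/5$ on all of $I_a$. This proves the last inequality in \eqref{bandprop}. The other one follows from the independence of the components.
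\end{proof}

For a scalar stationary sequence, the $\Sigma_a$ are numbers $f_a$. The lemma then writes the Toeplitz covariance matrix as $R=\sum_{l,l'}U_lD_{l,l'}U_{l'}^T$, where $D_{l,l'}$ is diagonal with $a$th entry at most $f_a$ in modulus. It also gives $\langle\phi_a,R\phi_a\rangle\ge f_a/5$. Hence
\begin{equation}\label{toeplitz}
\|R\|_\op\asymp\max_af_a,\qquad\|R\|_\HS^2\asymp\sum_af_a^2.
\end{equation}

\section{Proof of Theorem \ref{main}}\label{sec3}

In Lemmas \ref{linear}, \ref{product} and \ref{product2}, the family $(\Sigma_a)$ is arbitrary, the parameters \eqref{param} are computed from it, and $q\ge1$ is an integer. We write $\nabla_a$ for the gradient and $D_a$ for the Jacobian matrix with respect to $g_a$.

\begin{lemma}\label{linear}
Let $Z$ be $K$-admissible, and let $h,f$ have degree at most $q$. Then
\begin{align}
\|Z^+h\|^2&\le\E\big\langle h,\E[Z^TZ]h\big\rangle+K^2qv\|h\|^2,\label{plus1}\\
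\|(Z^T)^+f\|^2&\le\E\big\langle f,\E[ZZ^T]f\big\rangle+K^2qv\|f\|^2.\label{plus2}
\end{align}
Consequently,
\begin{equation}\label{linbound}
\max\big(\|Z\|_{(q)},\|Z^T\|_{(q)}\big)\le\|\E[Z^TZ]\|_\op^{1/2}+\|\E[ZZ^T]\|_\op^{1/2}+2K\sqrt{qv}.
\end{equation}
If $Y$ has rows $S_ag_a$ with $S_aS_a^T\preceq\Sigma_a$, then also
\begin{equation}\label{plus3}
\|Y^+h\|^2\le\|\Sigma^{1/2}h\|^2+\sum_a\|S_a^TD_ah\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The coefficient in $Z$ of the $\alpha$th coordinate of $g_a$ is $\sum_lU_le_a(S_{l,a}e_\alpha)^T$. The last sum in \eqref{isometry} is therefore
\[
\sum_{l,l'}\sum_{a,b}(U_l^TU_{l'})_{ab}\,\E\tr\big[(D_ah\,S_{l,a}^T)(D_bh\,S_{l',b}^T)\big].
\]
By Cauchy--Schwarz, the inner sum is at most $\|U_l\|_\op\|U_{l'}\|_\op\,v\sum_a\|D_ah\|^2$. Now \eqref{degree} gives \eqref{plus1}. For $Z=Y$ the same expression equals $\sum_a\E\tr[(S_a^TD_ah)^2]$, which gives \eqref{plus3}.

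For $Z^T$, put $f^l=U_l^Tf$. The last sum in \eqref{isometry} is now
\[
\sum_{l,l'}\sum_{a,b}\E\big\langle S_{l,a}\nabla_af^{l'}_b,\ S_{l',b}\nabla_bf^l_a\big\rangle\le\sum_{l,l'}qv\|f^l\|\,\|f^{l'}\|\le K^2qv\|f\|^2.
\]
This proves \eqref{plus2}. Finally, \eqref{linbound} follows from \eqref{plus1}, \eqref{plus2} and \eqref{adjoint}.
\end{proof}

\begin{lemma}\label{product}
Let $Z$ and $Z'$ be $K$-admissible for the same family, and built from independent Gaussian variables $(g_a)$ and $(g'_a)$. Then
\[
\|ZZ'^T\|_{(q)}\le CK^2\big(\|\Sigma\|_\op+\sigma+\sqrt q\,w+qv\big).
\]
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to bound $YY'^T$, where $Y$ and $Y'$ have rows $S_ag_a$ and $S'_ag'_a$ with covariances at most $\Sigma_a$. We decompose
\begin{equation}\label{four}
YY'^T=Y^+Y'^T+Y(Y'^T)^--Y^+(Y'^T)^-+Y^-(Y'^T)^+.
\end{equation}
Let $\deg f\le q$. Since $Y'$ does not depend on $(g_a)$, \eqref{plus3} gives
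\[
\|Y^+Y'^Tf\|^2\le\|(Y'\Sigma^{1/2})^Tf\|^2+\sum_a\|(Y'S_a)^TD_af\|^2.
\]
Both $Y'\Sigma^{1/2}$ and $Y'S_a$ have independent rows, so they are $1$-admissible for their own row covariances. Using $\tr(\Sigma_a\Sigma_b)\le w^2$, we get from \eqref{linbound}
\begin{align*}
\|(Y'\Sigma^{1/2})^T\|_{(q)}&\le\|\Sigma\|_\op+\sigma+2\sqrt{qv\|\Sigma\|_\op},\\
\|(Y'S_a)^T\|_{(q)}&\le\sqrt{v\|\Sigma\|_\op}+w+2\sqrt q\,v.
\end{align*}
Apply the second bound to each column of $D_af$, and recall that $\sum_a\|D_af\|^2\le q\|f\|^2$. This gives the required estimate for the first term of \eqref{four}.

The second term is the adjoint of $Y'^+Y^T$ and does not increase degrees. By \eqref{adjoint} it obeys the same estimate. The third term has norm at most $\|\Sigma\|_\op+qv$, by \eqref{plus1} and \eqref{adjoint}.

For the fourth term, derivatives in $(g_a)$ commute with the divergence $\delta'$ in $(g'_b)$. Thus the $a$th coordinate of $Y^-(Y'^T)^+f$ is $\delta'(u^a)$, where $u^a$ has blocks $u^a_b=S_b'^TS_a\nabla_af_b$. By \eqref{degree},
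\[
\|Y^-(Y'^T)^+f\|^2\le qv^2\sum_{a,b}\|\nabla_af_b\|^2\le q^2v^2\|f\|^2.\qedhere
\]
\end{proof}

The next lemma turns bounds on polynomials into bounds on the operator norm. The size of the matrices does not appear in it.

\begin{lemma}\label{deletion}
Let $\Delta_1,\dots,\Delta_N$ be matrices of one size whose entries are Gaussian polynomials of degree at most two. Put $M_k=\sum_{j\ge k}\Delta_j$, with $M_{N+1}=0$, and assume that $\E[\Delta_k\mid M_{k+1}]=0$. Let $L>0$ and integers $q_k\ge1$ be such that, for every $k$ and $s\in[0,1]$,
\[
\|M_{k+1}+s\Delta_k\|_{(2q_k)}\le L,\qquad\|(M_{k+1}+s\Delta_k)^T\|_{(2q_k)}\le L.
\]
Then for every $\lambda>1$,
\[
\E\big(\|M_1\|_\op-\lambda L\big)_+^2\le4\sum_{k=1}^N\lambda^{-2q_k}\,\E\|\Delta_k\|_\HS^2.
\]
\end{lemma}

\begin{proof}
Replace every matrix $M$ by $\big(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\big)$. This preserves the hypotheses and the operator norms, and it doubles the squared Hilbert--Schmidt norms. It thus suffices to prove the bound for symmetric matrices, with constant $2$.

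Let $\psi$ be smooth and even, equal to zero on $[-\lambda L,\lambda L]$, with $0\le\psi''\le2$. Fix $k$, and let $(\ell_i,u_i)$ be the eigenvalues and orthonormal eigenvectors of $H=M_{k+1}+s\Delta_k$. Then
\[
\frac{d^2}{ds^2}\tr\psi(H)=\sum_{i,j}\frac{\psi'(\ell_i)-\psi'(\ell_j)}{\ell_i-\ell_j}\,\langle u_i,\Delta_ku_j\rangle^2,
\]
where the quotient means $\psi''(\ell_i)$ when $\ell_i=\ell_j$. The quotient is at most $2$, and it vanishes when both eigenvalues lie in $[-\lambda L,\lambda L]$. Hence
\[
\frac{d^2}{ds^2}\tr\psi(H)\le4\sum_{i:\,|\ell_i|>\lambda L}|\Delta_ku_i|^2\le4(\lambda L)^{-2q_k}\|H^{q_k}\Delta_k\|_\HS^2.
\]
For $j<q_k$, the columns of $H^j\Delta_k$ have degree at most $2q_k$. Applying the hypothesis $q_k$ times gives $\E\|H^{q_k}\Delta_k\|_\HS^2\le L^{2q_k}\E\|\Delta_k\|_\HS^2$.

The first derivative of $\tr\psi(H)$ at $s=0$ is $\tr[\psi'(M_{k+1})\Delta_k]$, which has mean zero. By Taylor's formula,
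\[
\E\tr\psi(M_k)-\E\tr\psi(M_{k+1})\le2\lambda^{-2q_k}\E\|\Delta_k\|_\HS^2.
\]
Sum over $k$, use $\psi(\|M_1\|_\op)\le\tr\psi(M_1)$, and let $\psi(x)$ increase to $(|x|-\lambda L)_+^2$.
\end{proof}

For the lower bounds we need four second-moment estimates. From now on $K=66$, and
\[
T=\E[\X\X^T],\qquad V=\E[\X^TT\X],\qquad\cH=\X^T\X-\Sigma.
\]

\begin{lemma}\label{wick}
Assume {\rm(S)} or {\rm(I)}. For unit vectors $x\in\R^n$ and $u\in\R^d$,
\begin{align}
\E|\W x|^2&\ge\tr\big(\Sigma\Cov(\X^Tx)\big)-K^4w^2,&
\E\langle\X u,\W\X u\rangle&\ge|\Sigma u|^2-K^4v\|\Sigma\|_\op,\label{wickW}\\
\E|\cH u|^2&\ge\langle u,Vu\rangle-K^4v\|\Sigma\|_\op,&
\E\langle\X^Tx,\cH\X^Tx\rangle&\ge|Tx|^2-K^4w^2.\label{wickH}
\end{align}
\end{lemma}

\begin{proof}
For centered jointly Gaussian vectors $\xi,\eta$, let $N(\xi,\eta)=\|\E[\xi\eta^T]\|_\HS$; here a matrix is regarded as the vector of its entries. Writing $\xi=A\gamma$ and $\eta=B\gamma$ gives $N(\xi,\eta)^2=\tr(A^TAB^TB)$. This is at most $\|\Cov\xi\|_\HS\|\Cov\eta\|_\HS$, and also at most $\|\Cov\xi\|_\op\tr\Cov\eta$. By the independence of the $g_a$,
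\begin{align*}
N(Y_l,Y_{l'}^Ty)^2&=\sum_ay_a^2\,N(Y_{l,a},Y_{l',a})^2\le w^2|y|^2\qquad(y\in\R^n),\\
N(Y_l,Y_{l'}u)^2&=\sum_aN\big(Y_{l,a},\langle Y_{l',a},u\rangle\big)^2\le v\langle u,\Sigma u\rangle.
\end{align*}
Summing over $l$ and $l'$, we obtain
\begin{equation}\label{Nbounds}
N(\X,\X^Tx)^2\le K^4w^2,\qquad N(\X,\X u)^2\le K^4v\|\Sigma\|_\op.
\end{equation}
Put $\eta=\X^Tx$ and $C_{jk}=\E[X_jX_k^T]$. Wick's formula gives
\begin{align*}
\E|\W x|^2&=\tr(\Sigma\Cov\eta)+\sum_j\tr\big[(\E[X_j\eta^T])^2\big]\ge\tr(\Sigma\Cov\eta)-N(\X,\eta)^2,\\
\E\langle\X u,\W\X u\rangle&=|\Sigma u|^2+\sum_{j,k}\langle C_{jk}u,C_{kj}u\rangle\ge|\Sigma u|^2-N(\X,\X u)^2.
\end{align*}
With \eqref{Nbounds} this proves \eqref{wickW}. The two Wick computations are valid for any centered Gaussian matrix. Applying them to $\X^T$ and using \eqref{Nbounds} again proves \eqref{wickH}.
\end{proof}

We also use a selection principle. If $A$ is a set of $k$ indices and $c_{ab}\ge0$, then there is $J\subset A$ with
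\begin{equation}\label{thin}
|J|=\lceil k^{1/4}\rceil,\qquad\sum_{a,b\in J,\ a\ne b}c_{ab}\le4k^{-3/2}\sum_{a,b\in A}c_{ab}.
\end{equation}
Indeed, a uniform subset of that size contains a given pair with probability at most $(|J|/k)^2$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Phi(p)$ be the right-hand side of \eqref{mainW}.

\emph{Step 1: the upper bound.} Rank the numbers $v_a$ in nonincreasing order, breaking ties arbitrarily, and do the same for the $w_a$. Let $k_a$ be the smaller of the two ranks of $a$, and put $q_a=\lceil p+\log k_a\rceil$. Then
\begin{equation}\label{choice}
q_av_a\le pv+v_{\log},\qquad\sqrt{q_a}\,w_a\le\sqrt p\,w+w_{\log},\qquad\sum_ae^{-2q_a}\le4e^{-2p}.
\end{equation}
Relabel the components so that $q_1\le\dots\le q_n$. For $s\in[0,1]$, set
\begin{equation}\label{partial}
\X_{a,s}=s\X^{(a)}+\sum_{b>a}\X^{(b)}.
\end{equation}
This matrix is $K$-admissible for the family $(\mathbf 1_{b\ge a}\Sigma_b)_b$.

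Let $\X'$ be an independent copy of $\X$. Then $\X\X'^T$ is the sum of the $2n$ matrices
\begin{equation}\label{increments}
\X^{(a)}\X'^{\,T}_{a,1},\qquad\X_{a,0}\,\X'^{(a)T}\qquad(a=1,\dots,n).
\end{equation}
Take these, in this order, as the $\Delta_k$ in Lemma \ref{deletion}, with exponent $q_a$ for both terms of index $a$. Each is linear in a Gaussian vector ($g_a$ or $g'_a$) on which the later terms do not depend, so it is conditionally centered. By \eqref{bandprop}, its mean squared Hilbert--Schmidt norm is at most $\tr(\Sigma_a\Sigma)\le\sigma^2$.

The matrices $M_{k+1}+s\Delta_k$ are $\X_{a,s}\X'^{\,T}_{a,1}$ and $\X_{a,0}\X'^{\,T}_{a,s}$. They involve only indices $b\ge a$, for which $q_a\le q_b$. By Lemma \ref{product} and \eqref{choice}, they and their transposes satisfy the hypothesis of Lemma \ref{deletion} with $L=C\Phi(p)$. Taking $\lambda=e$ gives
\[
\E\big(\|\X\X'^T\|_\op-eL\big)_+^2\le32e^{-2p}\sigma^2.
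\]
Hence $\P(\|\X\X'^T\|_\op>C\Phi(p))\le e^{-2p}$ for every $p\ge1$. Since $\Phi(yp)\le y\Phi(p)$ for $y\ge1$, integrating the tail gives $\|\X\X'^T\|_p\le C\Phi(p)$. The upper bound follows from \eqref{decouple}.

\emph{Step 2: the terms without logarithms.} We have $\langle\phi_a,\W\phi_a\rangle=|\X^T\phi_a|^2-\E|\X^T\phi_a|^2$. Thus \eqref{scalar} and \eqref{bandprop} give
\[
\sqrt p\,w+pv\le C\|\W\|_p.
\]
The first inequality of \eqref{wickW}, with $x=\phi_a$, gives $\sigma^2\le5\|\W\|_2^2+5K^4w^2$. In the second, let $u$ be a top eigenvector of $\Sigma$. Since $\E|\X u|^4\le3\|\Sigma\|_\op^2$, the left-hand side is at most $\sqrt3\,\|\W\|_2\|\Sigma\|_\op$. Therefore $\|\Sigma\|_\op\le\sqrt3\,\|\W\|_2+K^4v$. By \eqref{hyper},
\[
\sigma+\|\Sigma\|_\op+w\le C\|\W\|_1.
\]

\emph{Step 3: the logarithmic terms.} The vector $\xi_{ab}=\X^{(b)T}\phi_a=\sum_l\langle\phi_a,U_le_b\rangle Y_{l,b}$ satisfies
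\[
\Cov\xi_{ab}\preceq c_{ab}\Sigma_b,\qquad\text{where }c_{ab}=\Big(\sum_l|\langle\phi_a,U_le_b\rangle|\Big)^2.
\]
By Minkowski's inequality, $\sum_bc_{ab}\le K^2$. Let $A$ be any set of $k$ indices, and choose $J\subset A$ by \eqref{thin}. The numbers $c_a=\sum_{b\in J\setminus\{a\}}c_{ab}$ satisfy $c_a\le K^2$ and $\sum_{a\in J}c_a\le4K^2$.

For $a\in J$, put $\eta_a=\sum_{b\in J\setminus\{a\}}\xi_{ab}$. The conditional expectation of $\langle\phi_a,\W\phi_a\rangle$ given $(g_b)_{b\in J}$ is $Q_a+R_a$, where
\[
Q_a=|\xi_{aa}|^2-\E|\xi_{aa}|^2,\qquad R_a=2\langle\xi_{aa},\eta_a\rangle+|\eta_a|^2-\E|\eta_a|^2.
\]
The vectors $\xi_{aa}$ and $\eta_a$ are independent, with $\|\Cov\xi_{aa}\|_\HS\le K^2w$ and $\|\Cov\eta_a\|_\HS\le c_aw$. Hence $\E R_a^2\le6K^2w^2c_a$, and so $\E\max_{a\in J}|R_a|\le5K^2w$. The $Q_a$ are independent. Jensen's inequality, \eqref{maxima} and \eqref{bandprop} now give
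\[
\|\W\|_1+5K^2w\ge\E\max_{a\in J}|Q_a|\ge c\min_{a\in A}\Big(w_a\sqrt{\log(ek)}+v_a\log(ek)\Big).
\]
Take for $A$ the indices of the $k$ largest $w_a$, and then those of the $k$ largest $v_a$. With Step 2, this shows that $w_{\log}+v_{\log}\le C\|\W\|_1$. The proof of \eqref{mainW} is complete.

\emph{Step 4: the Gaussian matrix.} Place $N$ independent copies of $\X$ side by side. The resulting $n\times Nd$ matrix satisfies the same assumption, and its centered Wishart matrix is a sum of $N$ independent copies of $\W$. The parameters $\sigma$ and $w_a$ are multiplied by $\sqrt N$, while $\|\Sigma\|_\op$ and $v_a$ do not change. Apply \eqref{mainW} with $p=1$, divide by $\sqrt N$, and let $N\to\infty$. The central limit theorem and uniform integrability give $\E\|\G\|_\op\asymp\sigma+w_{\log}$, and \eqref{mainG} follows.
\end{proof}

\section{Sample covariance matrices}\label{sec4}

We now read the rows of $\X$ as $n$ observations in $\R^d$. The error of the sample covariance matrix is $\cH/n$, where $\cH=\X^T\X-\Sigma$. Recall that $T=\E[\X\X^T]$ and $V=\E[\X^TT\X]$. By \eqref{means} and \eqref{bandprop},
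\begin{equation}\label{TV}
t/5\le\|T\|_\op\le K^2t,\qquad\|V\|_\op\le K^2t\,\|\Sigma\|_\op.
\end{equation}
Put
\[
m=t+v_{\log},\qquad\nu=\min\Big\{v_{\log},\ v\log\frac{e\tr V}{\|V\|_\op}\Big\}.
\]

\begin{theorem}\label{second}
Assume {\rm(S)} or {\rm(I)}.
\begin{itemize}
\item[\rm(i)] We have
\begin{equation}\label{covbound}
c\,m\le\E\|\cH\|_\op\le C\Big(\|V\|_\op^{1/2}+t+\nu+\sqrt{\nu\|\Sigma\|_\op}\Big)\le C'\Big(\sqrt{m\|\Sigma\|_\op}+m\Big)
\end{equation}
with $C'$ universal. Also $\|V\|_\op^{1/2}\le C\big(\E\|\cH\|_\op+\sqrt{v\|\Sigma\|_\op}\big)$.
\item[\rm(ii)] Along any sequence of such models, $\|\cH\|_\op/\|\Sigma\|_\op\to0$ in probability if and only if $m/\|\Sigma\|_\op\to0$.
\item[\rm(iii)] We have $\E\|\X\|_\op^2\asymp\|\Sigma\|_\op+m$. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that
\begin{equation}\label{sharp}
\E\|\X\|_\op\le(1+\varepsilon)\big(\|\Sigma\|_\op^{1/2}+\|T\|_\op^{1/2}\big)+C_\varepsilon\sqrt{v_{\log}}.
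\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1)] For i.i.d.\ rows with covariance $R$, we have $V=n(\tr R)R$ and $\nu\le\tr R$. The first upper bound in \eqref{covbound} becomes $C(\sqrt{n\|R\|_\op\tr R}+\tr R)$, which is the optimal bound of \cite{KL}.
\item[(2)] Part (i) determines the order of $\E\|\cH\|_\op$ only up to the additive term $\sqrt{\nu\|\Sigma\|_\op}$. We do not prove matching bounds for $\cH$ in general. For a stationary field, Theorem \ref{main} applied to $\X^T$ does give them.
\item[(3)] For a fixed stationary sequence and $n\to\infty$, the condition in (ii) says that $F$ has no atoms. This is the classical ergodicity criterion of Maruyama, Fomin and Grenander. Part (ii) allows both the dimension and the process to vary with $n$.
\end{itemize}
\end{remark}

The proof needs a counterpart of Lemma \ref{product} for the product in the other order.

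\begin{lemma}\label{product2}
Let $Z,Z'$ be as in Lemma \ref{product}, with $K=66$. Put $T_Z=\E[ZZ^T]$ and $T_{Z'}=\E[Z'Z'^T]$. Then
\[
\|Z^TZ'\|_{(q)}\le C\Big(\|\E[Z'^TT_ZZ']\|_\op^{1/2}+\|\E[Z^TT_{Z'}Z]\|_\op^{1/2}+t+qv+\sqrt{qv\|\Sigma\|_\op}\Big).
\]
\end{lemma}

\begin{proof}
This time we decompose
\[
Z^TZ'=(Z^T)^+Z'+Z^TZ'^--(Z^T)^+Z'^-+(Z^T)^-Z'^+.
\]
For $\deg h\le q$, \eqref{plus2} gives
\[
\|(Z^T)^+Z'h\|^2\le\|T_Z^{1/2}Z'h\|^2+K^2(q+1)v\|Z'h\|^2.
\]
By \eqref{means}, the matrix $T_Z^{1/2}Z'$ is admissible with constant $K^2\sqrt t$. Hence \eqref{linbound} and \eqref{means} yield
\begin{align*}
\|T_Z^{1/2}Z'\|_{(q)}&\le\|\E[Z'^TT_ZZ']\|_\op^{1/2}+K^2t+2K^2\sqrt{tqv},\\
\|Z'\|_{(q)}&\le K\big(\|\Sigma\|_\op^{1/2}+\sqrt t+2\sqrt{qv}\big).
\end{align*}
This bounds the first term. The second term is the adjoint of $(Z'^T)^+Z$, so \eqref{adjoint} gives the symmetric bound. The third has norm at most $K^2(t+qv)$, by \eqref{plus2} and \eqref{adjoint}.

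The fourth term is a sum of operators $(Y^T)^-UY'^+$. Here $Y$ and $Y'$ have rows $S_ag_a$ and $S'_ag'_a$ with covariances at most $\Sigma_a$, and the norms of the deterministic matrices $U$ add up to at most $K^2$. The $j$th coordinate of $(Y^T)^-UY'^+h$ is $\delta'(u^j)$, where
\[
u^j_b=S_b'^T\sum_aU_{ab}\,(D_ah)S_a^Te_j.
\]
By \eqref{degree},
\[
\sum_j\|\delta'(u^j)\|^2\le qv\sum_b\Big\|\sum_aU_{ab}(D_ah)S_a^T\Big\|^2\le q^2v^2\|U\|_\op^2\|h\|^2.
\]
The fourth term thus has norm at most $K^2qv$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Relabel the components so that $v_1\ge\dots\ge v_n$, and keep the notation \eqref{partial}.

\emph{Step 1: the upper bound in {\rm(i)}.} By \eqref{decouple} it suffices to bound $\E\|\X^T\X'\|_\op$. As in \eqref{increments}, apply Lemma \ref{deletion} with $\lambda=e$ to the $2n$ matrices
\[
\X^{(a)T}\X'_{a,1},\qquad\X_{a,0}^T\,\X'^{(a)}\qquad(a=1,\dots,n).
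\]
Let $T_a=\E[\X^{(a)}\X^{(a)T}]$, so that $\sum_aT_a=T$ and $\tr T_a=t_a$. Both terms of index $a$ have mean squared Hilbert--Schmidt norm at most $\tr(T_aT)$, and
\[
\tr(T_aT)\le K^2t^2,\qquad\sum_a\tr(T_aT)=\tr T^2=\tr V.
\]
Since the components are independent, each $Z=\X_{a,s}$ satisfies $T_Z\preceq T$ and $\E[Z^TTZ]\preceq V$. Lemma \ref{product2} therefore allows us to take
\[
L=C\Big(\|V\|_\op^{1/2}+t+y+\sqrt{y\|\Sigma\|_\op}\Big),\qquad y=\max_aq_av_a,
\]
and we obtain
\[
\E\|\X^T\X'\|_\op\le eL+\Big(8\sum_ae^{-2q_a}\tr(T_aT)\Big)^{1/2}.
\]
For $q_a=\lceil\log(ea)\rceil$, the last term is at most $Ct$. For $q_a=\lceil\log(e\tr V/\|V\|_\op)\rceil$, it is at most $C\|V\|_\op^{1/2}$. One of these two choices has $y\le2\nu$. This proves the first upper bound in \eqref{covbound}, and the second follows from \eqref{TV}.

\emph{Step 2: the lower bounds in {\rm(i)}.} The bound on $\|V\|_\op$ follows from the first inequality of \eqref{wickH} and \eqref{hyper}. For a unit vector $u$, \eqref{bandprop} gives
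\begin{equation}\label{directional}
\|\cH\|_2^2\ge\Var|\X u|^2=2\|\Cov(\X u)\|_\HS^2\ge\tfrac2{25}\sum_b\langle u,\Sigma_bu\rangle^2.
\end{equation}
In particular $v\le4\|\cH\|_2$. In the second inequality of \eqref{wickH}, let $x$ be a top eigenvector of $T$. The left-hand side is at most $\sqrt3\,\|\cH\|_2\|T\|_\op$, and $w^2\le vt\le5v\|T\|_\op$. Hence
\[
t/5\le\|T\|_\op\le\sqrt3\,\|\cH\|_2+5K^4v\le C\|\cH\|_2.
\]

It remains to bound $v_{\log}$. Fix $k\le n$. Let $u_a$ be a top unit eigenvector of $\Sigma_a$, and put $c_{ab}=\langle u_a,\Sigma_bu_a\rangle$. By \eqref{directional} and Cauchy--Schwarz, $\sum_{b\le k}c_{ab}\le4\sqrt k\,\|\cH\|_2$. Choose $J\subset\{1,\dots,k\}$ by \eqref{thin}, and put $\eta_a=\sum_{b\in J\setminus\{a\}}\X^{(b)}u_a$. Then
\[
\sum_{a\in J}\E|\eta_a|^2=\sum_{a,b\in J,\ a\ne b}c_{ab}\le16\|\cH\|_2.
\]
For $a\in J$, the conditional expectation of $\langle u_a,\cH u_a\rangle$ given $(g_b)_{b\in J}$ is
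\[
|\X^{(a)}u_a+\eta_a|^2-v_a-\E|\eta_a|^2\ \ge\ \tfrac12\langle\phi_a,\X^{(a)}u_a\rangle^2-|\eta_a|^2-\E|\eta_a|^2-v.
\]
The variables $\langle\phi_a,\X^{(a)}u_a\rangle$, $a\in J$, are independent centered Gaussians with variances at least $v_k/5$. Taking the maximum over $a\in J$ and then the expectation, we get
\[
\|\cH\|_1\ge c\,v_k\log(ek)-32\|\cH\|_2-v.
\]
With \eqref{hyper}, this completes the proof that $m\le C\|\cH\|_1$.

\emph{Step 3: parts {\rm(ii)} and {\rm(iii)}.} By \eqref{hyper} and the Paley--Zygmund inequality, $\|\cH\|_\op/\|\Sigma\|_\op$ tends to zero in probability if and only if it does so in mean. Thus (ii) follows from \eqref{covbound}.

The equivalence in (iii) follows from \eqref{covbound} and the inequalities
\[
\|\Sigma\|_\op\le\E\|\X\|_\op^2\le\|\Sigma\|_\op+\E\|\cH\|_\op,\qquad\E\|\cH\|_\op\le2\,\E\|\X\|_\op^2.
\]
To prove \eqref{sharp}, apply Lemma \ref{deletion} to $\Delta_a=\X^{(a)}$, with $\lambda=1+\varepsilon/2$ and $q_a=\lceil\log(12a/\varepsilon)/\log\lambda\rceil$. By \eqref{linbound}, we may take $L=\|\Sigma\|_\op^{1/2}+\|T\|_\op^{1/2}+C_\varepsilon\sqrt{v_{\log}}$. Since $\E\|\Delta_a\|_\HS^2=t_a\le5\|T\|_\op$,
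\[
\E\big(\|\X\|_\op-\lambda L\big)_+^2\le20\|T\|_\op\sum_{a\ge1}\frac{\varepsilon^2}{144a^2}\le\frac{\varepsilon^2}4\|T\|_\op.
\]
This gives \eqref{sharp}.
\end{proof}

\end{document}
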